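\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bl}{\overline{\lambda}}
\newcommand{\bmu}{\overline{\mu}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Exact step size thresholds for the proximal subgradient algorithm with variable extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
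The proximal subgradient algorithm of Pham, Dao, Shah, Sultanova, Li, and Islam has two extrapolation parameters that may change at every iteration. Its step size condition adds one penalty for each of them. We ask whether both penalties are needed. For every periodic rule for selecting the parameters, we identify a step size threshold that separates convergence from attracting cycles of nonstationary points, and we compute it for the principal rules. When the parameters vary independently and the smooth term is convex, the sum of the penalties is replaced by their maximum. For a general smooth term, this holds at all momentum levels exactly when the bound on the gradient extrapolation is at most $2/3$. When the parameters vary proportionally, the threshold has a closed form with three regimes. As an application, we find the exact step size bound of the proximal difference-of-convex algorithm with extrapolation as a function of its largest momentum. With FISTA parameters restarted every $n_0$ iterations, the bound is $\big(1+(1+o(1))\sqrt{6/n_0}\big)/L$.
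\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 49M27, 65K05.

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in C}F(x):=f(x)+h(Ax)-g(x) \tag{P}
\end{equation}
on a finite-dimensional real Hilbert space. Here $C$ is closed, $A$ is linear, $f$ is proper and lower semicontinuous, $h\circ A$ has an $L$-Lipschitz gradient, and $g$ is weakly convex with modulus $\beta$. Sparse recovery with $L_1-L_2$ regularization and penalized models for placing photovoltaic systems both have this form.

Pham et al.\ \cite{Pham} solve \eqref{P} by evaluating the gradient of the smooth term at $x_n+\lambda_n(x_n-x_{n-1})$ and centering a proximal step of size $\tau_n$ at $x_n+\mu_n(x_n-x_{n-1})$. The parameters $\lambda_n\in[0,\bl]$ and $\mu_n\in[0,\bmu\tau_n]$ may be chosen anew at each iteration. Their analysis requires $1/\tau_n$ to exceed
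\begin{equation}\label{old}
\beta+L+2L\bl+2\bmu
\end{equation}
by a fixed margin. Each extrapolation is thus charged separately. \emph{Must the two charges be added, and what is the true price of letting the parameters vary?}

Two special cases of \eqref{P} have an extensive literature. The first is $g=0$, for which inertial proximal methods were developed in \cite{iPiano,BCL}. With two extrapolation points, Pock and Sabach \cite{PS} and L\'aszl\'o \cite{Laszlo} obtain additive conditions of the type \eqref{old}, in which $1/\tau_n$ becomes $2/\tau_n$ if $f$ is convex. Under additional convexity assumptions, cancellation between the extrapolations yields better sufficient conditions \cite{WCP17,WuLi,HGP,HPG}. The second case is that of convex $f$, $h$, and $g$. Here the \emph{proximal difference-of-convex algorithm with extrapolation} (pDCAe) of Wen, Chen, and Pong \cite{WCP18} uses $\lambda_n=\mu_n$ and the step size $1/L$. Liu, Pong, and Takeda \cite{LPT} proved convergence of its whole sequence for nonsmooth $g$. A recent alternative to a priori bounds is to adapt the parameters by a line search \cite{YHL}.

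Limits on such guarantees usually come from cycles. For momentum methods on smooth convex problems, these were constructed in \cite{LRP,GDT,GTD}, and an exact threshold criterion for the heavy-ball method appears in \cite{PT}. These results concern constant parameters and a single smooth function. To our knowledge, matching necessary and sufficient bounds have not been given for \eqref{P} with varying extrapolation, or for the step size of pDCAe.

We show that every periodic rule for selecting the parameters has an exact threshold, whatever the weak convexity moduli of $f$ and $g$. For the rule of \cite{Pham}, with no further assumption on \eqref{P}, the exact replacement for \eqref{old} is
\[
\beta+L+2\max\{L\bl,\bmu\}\qquad\text{whenever }\bl\le 2/3.
\]
The constant $2/3$ is optimal, and the restriction disappears when $h$ is convex. For proportionally varying parameters, we obtain a closed form for all $\bl$ and $\bmu$. It shows that the exact bound on $\tau L$ for pDCAe with momenta in $[0,\bl]$ is
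\begin{equation}\label{tstar}
t^*(\bl)=
\begin{cases}
\dfrac{2(1+\bl)}{1+2\bl}&\text{if }0<\bl\le 1/\sqrt2,\\[10pt]
2-\dfrac{1}{1+\sqrt{1-\bl^2}}&\text{if }1/\sqrt2\le\bl<1.
\end{cases}
\end{equation}
Throughout, \emph{exact} means that the algorithm converges on every problem of the class strictly below the bound, and cycles on some problem of the class strictly above it. We do not treat the case of equality.

Section~\ref{sec:pre} fixes the problem class and proves a three-point inequality. Section~\ref{sec:main} establishes and computes the thresholds. Section~\ref{sec:cases} applies them to pDCAe and to compressed sensing, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

We write $t_+:=\max\{t,0\}$, $\iota_C$ for the indicator function of $C$, and $\partial_L$ for the limiting subdifferential. Let $\mathcal F_1$ be the class of convex functions with $1$-Lipschitz gradient on finite-dimensional real Hilbert spaces. By \cite[Theorem~2.1.5]{Nesterov}, every $k\in\mathcal F_1$ satisfies
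\begin{equation}\label{coco}
k(a)\ge k(b)+\ip{\nabla k(b)}{a-b}+\tfrac12\|\nabla k(a)-\nabla k(b)\|^2\quad\text{for all }a,b.
\end{equation}

Fix $L>0$, $D\in(0,2L]$, $\rho\in[0,+\infty]$, and $\beta\ge0$. We call \eqref{P} \emph{admissible} if $F$ is bounded below on $C$ and the following conditions hold.
\begin{enumerate}[(A1)]
\item The function $f+\iota_C$ is proper and lower semicontinuous. If $\rho<+\infty$, then $f+\iota_C+\frac\rho2\|\cdot\|^2$ is convex.
\item $H:=h\circ A=\frac L2\|\cdot\|^2-Dk$ for some $k\in\mathcal F_1$.
\item The function $\widehat g:=g+\frac\beta2\|\cdot\|^2$ is finite and convex on an open convex set $O\supseteq C$.
\end{enumerate}
Condition (A2) says that the curvature of $H$ lies in $[L-D,L]$, so $\nabla H$ is $L$-Lipschitz. The setting of \cite{Pham} is $D=2L$ and $\rho=+\infty$, while convex $H$ corresponds to $D=L$.

The problem is \emph{semi-algebraic} if $f+\iota_C$, $H$, and $g|_O$ are. A point $x\in C$ is \emph{lifted stationary} if
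\[
0\in\partial_L(f+\iota_C)(x)+\nabla H(x)-\partial_Lg(x).
\]
For continuously differentiable $g$, this is the same as being \emph{stationary}, that is, $0\in\partial_L(F+\iota_C)(x)$.

\begin{lemma}[Uniform \L ojasiewicz inequality]\label{l:KL}
Let $E$ be proper, lower semicontinuous, and semi-algebraic. Suppose that $E$ equals a constant $\overline E$ on a nonempty compact set $\Omega\subseteq\dom\partial_LE$. Then there are $\vartheta\in[\frac12,1)$ and $B,\varepsilon>0$ such that
\[
(E(z)-\overline E)^\vartheta\le B\dist(0,\partial_LE(z))
\]
whenever $\dist(z,\Omega)<\varepsilon$ and $\overline E<E(z)<\overline E+\varepsilon$.
\end{lemma}
\begin{proof}
The inequality holds near each point of $\Omega$ by \cite[Section~4.3]{ABRS}. Take a finite cover and the largest exponent, as in \cite[Lemma~6]{BST}.
\end{proof}

For $\lambda,\nu\ge0$, a point $x$, an incoming step $d$, and an outgoing step $e$, define the \emph{gain}
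\begin{align}
\Gamma_{\lambda,\nu}(x,d,e)
&:=2\big[H(x+e)-H(x)-\ip{\nabla H(x+\lambda d)}{e}\big]+2\nu\ip de\notag\\
&\phantom{:}=L\|e\|^2+2(\nu-L\lambda)\ip de+2D\big[k(x)-k(x+e)+\ip{\nabla k(x+\lambda d)}e\big].\label{gain}
\end{align}
Lipschitz continuity of $\nabla H$ gives
\begin{equation}\label{crude}
|\Gamma_{\lambda,\nu}(x,0,e)|\le L\|e\|^2,\qquad
|\Gamma_{\lambda,\nu}(x,d,e)-\Gamma_{\lambda,\nu}(x,0,e)|\le2(L\lambda+\nu)\|d\|\|e\|.
\end{equation}
These estimates lead to \eqref{old}. We need a finer family of estimates, obtained by combining instances of \eqref{coco} as in performance estimation \cite{THG}. The member $\eta=0$ is the classical one, used for example in \cite{WCP17}.

\begin{lemma}[Three-point inequality]\label{l:three}
For every $\eta\ge0$,
\[
\Gamma_{\lambda,\nu}(x,d,e)\le L\|e\|^2+2(\nu-L\lambda)\ip de+\frac{D}{1+2\eta}\|\lambda d+\eta e\|^2 .
\]
\end{lemma}
\begin{proof}
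Put $u=x+\lambda d$ and $y=x+e$. The last bracket in \eqref{gain} is unchanged when an affine function is added to $k$, so we may assume that $k(u)=0$ and $\nabla k(u)=0$. The bracket then equals $k(x)-k(y)$. With $p=\nabla k(x)$ and $q=\nabla k(y)$, inequality \eqref{coco} gives
\[
k(x)\le-\ip p{\lambda d}-\tfrac12\|p\|^2,\qquad
-k(y)\le-\tfrac12\|q\|^2,\qquad
k(x)-k(y)\le-\ip pe-\tfrac12\|p-q\|^2.
\]
Add these with weights $1,1,\eta$ and use $\|q\|^2+\eta\|p-q\|^2\ge\frac\eta{1+\eta}\|p\|^2$. We obtain
\[
(1+\eta)(k(x)-k(y))\le-\ip p{\lambda d+\eta e}-\frac{1+2\eta}{2(1+\eta)}\|p\|^2
\le\frac{1+\eta}{2(1+2\eta)}\|\lambda d+\eta e\|^2.\qedhere
\]
\end{proof}

\section{Exact thresholds for the algorithm with extrapolation}\label{sec:main}

An \emph{extrapolation rule} is a periodic sequence $\mathcal P=(\mathcal P_n)_{n\ge0}$ of nonempty bounded subsets of $\R_+^2$. A single set is identified with the constant sequence. We state the algorithm of \cite{Pham} for an arbitrary rule, writing $\nu_n$ for $\mu_n/\tau_n$.

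\begin{algorithm}[Proximal subgradient algorithm with rule $\mathcal P$]\label{alg}\leavevmode
\begin{description}
\item[Step 1.] Take $x_{-1}=x_0\in C\cap\dom f$ and $n=0$.
\item[Step 2.] Select $\tau_n>0$, $(\lambda_n,\nu_n)\in\mathcal P_n$, and $g_n\in\partial_Lg(x_n)$. With $d_n=x_n-x_{n-1}$, $u_n=x_n+\lambda_nd_n$, and $v_n=x_n+\tau_n\nu_nd_n$, find
\[
x_{n+1}\in\argmin_{x\in C}\Big(f(x)+\tfrac1{2\tau_n}\|x-v_n+\tau_n\nabla H(u_n)-\tau_ng_n\|^2\Big).
\]
\item[Step 3.] Increase $n$ by one and return to Step 2.
\end{description}
\end{algorithm}

Up to a constant, the function minimized in Step 2 is
\begin{equation}\label{Phi}
\Phi_n(x):=(f+\iota_C)(x)+\tfrac1{2\tau_n}\|x-x_n\|^2+\ip{\nabla H(u_n)-g_n-\nu_nd_n}{x-x_n}.
\end{equation}
The behavior of the algorithm is decided by comparing two numbers. The first is
\[
K(\tau):=\frac1\tau+\Big(\frac1\tau-\rho\Big)_+-\beta .
\]
To define the second, let a \emph{path} consist of a function $k\in\mathcal F_1$, points $y_{-1}=y_0,y_1,\dots,y_M$ that are not all equal, and parameters $(\lambda_n,\nu_n)\in\mathcal P_n$. The points need not come from the algorithm. For any sequence of points we write $d_n=y_n-y_{n-1}$ and $\Gamma_n=\Gamma_{\lambda_n,\nu_n}(y_n,d_n,d_{n+1})$. Set
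\begin{equation}\label{T}
T(\mathcal P):=\sup_{\text{paths}}\ \frac{\sum_{n=0}^{M-1}\Gamma_n}{\sum_{n=1}^{M}\|d_n\|^2}.
\end{equation}

\begin{remark}[Rules and their thresholds]\leavevmode
\begin{enumerate}
\item The number $T(\mathcal P)$ depends only on $\mathcal P$, $L$, and $D$, and it cannot increase when the sets $\mathcal P_n$ shrink. Let $\Lambda$ be the supremum of $L\lambda+\nu$ over $\bigcup_n\mathcal P_n$. Then \eqref{crude} gives $T(\mathcal P)\le L+2\Lambda$.
\item The rule of \cite{Pham} is the box $\mathcal B:=[0,\bl]\times[0,\bmu]$. The FISTA-type parameters suggested there lie on its diagonal $\mathcal S:=\{\theta(\bl,\bmu):\theta\in[0,1]\}$. A schedule restarted at fixed intervals, with constant step size, is a rule whose sets are singletons.
\end{enumerate}
\end{remark}

We begin with convergence. The argument for (ii) is standard, and (iii) uses the conjugate potential of \cite{LPT}.

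\begin{theorem}[Convergence below the threshold]\label{t:conv}
Let \eqref{P} be admissible, let $(x_n)$ be generated by Algorithm~\ref{alg}, and let $\{x\in C:F(x)\le F(x_0)\}$ be bounded. Suppose that $\inf_n\tau_n>0$ and $K(\tau_n)\ge T(\mathcal P)+2\delta$ for some $\delta>0$ and all $n$. Then the following hold.
\begin{enumerate}
\item The sequence $(x_n)$ is bounded, $F(x_n)$ has a limit $\overline F$, and $\delta\sum_n\|d_n\|^2\le F(x_0)-\overline F$.
\item Every cluster point $\overline x$ is lifted stationary and satisfies $F(\overline x)=\overline F$.
\item If \eqref{P} is semi-algebraic, then $\sum_n\|d_n\|<+\infty$, so the whole sequence converges.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Put $\sigma_n=(1/\tau_n-\rho)_+$. If $\sigma_n>0$, then $\Phi_n$ is $\sigma_n$-strongly convex. In all cases, therefore, $\Phi_n(x_n)\ge\Phi_n(x_{n+1})+\frac{\sigma_n}2\|d_{n+1}\|^2$. Combining this with $g(x_{n+1})\ge g(x_n)+\ip{g_n}{d_{n+1}}-\frac\beta2\|d_{n+1}\|^2$ gives
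\[
2\big(F(x_{n+1})-F(x_n)\big)\le\Gamma_n-K(\tau_n)\|d_{n+1}\|^2.
\]
Let $M>n$. Apply \eqref{T} to the points that rest at $x_n$ until time $n$ and then follow $x_{n+1},\dots,x_M$. Their gains vanish before time $n$ and agree with those of the algorithm after time $n$. At time $n$ the difference is bounded by \eqref{crude}. Hence
\begin{equation}\label{tail}
F(x_M)+\delta\sum_{j=n+1}^M\|d_j\|^2\le F(x_n)+\Lambda\|d_n\|\|d_{n+1}\|.
\end{equation}
Taking $n=0$ shows that $(x_n)$ is bounded and that $\sum_j\|d_j\|^2<+\infty$. Then \eqref{tail} gives $\limsup F(x_n)\le\liminf F(x_n)$, and (i) follows.

(ii): The function $g$ is locally Lipschitz on $O$, so $(g_n)$ is bounded. Take a subsequence along which $x_n\to\overline x$ and $g_n\to\overline g$. Then $\overline g\in\partial_Lg(\overline x)$, and $x_{n+1}$ and $u_n$ also tend to $\overline x$. The inequality $\Phi_n(x_{n+1})\le\Phi_n(\overline x)$ and lower semicontinuity give $f(x_{n+1})\to f(\overline x)$, so $F(\overline x)=\overline F$. It remains to pass to the limit in
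\begin{equation}\label{opt}
g_n-\nabla H(u_n)+\nu_nd_n-d_{n+1}/\tau_n\in\partial_L(f+\iota_C)(x_{n+1}).
\end{equation}

(iii): Let $\widehat g^*(\xi)=\sup_{x\in O}(\ip\xi x-\widehat g(x))$ and consider the semi-algebraic function
\[
E(x,\xi):=(f+\iota_C)(x)+H(x)+\tfrac\beta2\|x\|^2-\ip\xi x+\widehat g^*(\xi).
\]
Put $\xi_n=g_n+\beta x_n$ and $z_n=(x_n,\xi_{n-1})$. Then
\[
0\le E(z_n)-F(x_n)=\widehat g(x_n)-\widehat g(x_{n-1})-\ip{\xi_{n-1}}{d_n}\to0 .
\]
By \eqref{opt} and $x_{n-1}\in\partial_L\widehat g^*(\xi_{n-1})$,
\[
\Big(\nabla H(x_n)-\nabla H(u_{n-1})+\nu_{n-1}d_{n-1}+\big(\beta-\tfrac1{\tau_{n-1}}\big)d_n,\ -d_n\Big)\in\partial_LE(z_n).
\]
Let $R_n=\sum_{j\ge n}\|d_j\|^2$ and $r_n=(R_{n-1}-R_{n+2})^{1/2}$. The displayed subgradient is $O(r_n)$.

Each cluster point $(\overline x,\overline\xi)$ of the bounded sequence $(z_n)$ has $\overline\xi\in\partial_L\widehat g(\overline x)$. Thus $E=\overline F$ and $0\in\partial_LE$ at that point. Lemma~\ref{l:KL} now gives $(F(x_n)-\overline F)_+=O(r_n^{1/\vartheta})$. Letting $M\to+\infty$ in \eqref{tail} and using $1/\vartheta\le2$, we find $B>0$ such that $R_{n-1}^\vartheta\le Br_n$ for large $n$. By concavity,
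\[
R_{n-1}^{1-\vartheta}-R_{n+2}^{1-\vartheta}\ge(1-\vartheta)r_n/B.
\]
Summing proves that $\sum_nr_n<+\infty$.
\end{proof}

For the converse, we show that any loop with enough gain can be perturbed into an orbit of the algorithm. The function $g$ is used to exclude all candidates for the next iterate except the current point and its intended successor. The numbers $V_n$ in the proof play the role of a storage function in the sense of Willems \cite{Willems}.

\begin{lemma}[Realization of loops]\label{l:real}
Let $\tau>0$, $N\ge3$, and let $k\in\mathcal F_1$ be a semi-algebraic function on $\R^q$. Let $(y_n)$ and $(\lambda_n,\nu_n)$ be $N$-periodic, with $y_{-1}=y_0$ and
\[
\sum_{n=0}^{N-1}\big(\Gamma_n-K(\tau)\|d_{n+1}\|^2\big)>0 .
\]
Then there is an admissible semi-algebraic problem on $\R^{q+2}$ in which $A$ is the identity, $\nabla g$ is Lipschitz continuous, $C$ is a polytope with vertices $a_0,\dots,a_{N-1}$, and the following hold.
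\begin{enumerate}
\item For every $x_0\in C$ near $a_0$, the algorithm with these parameters and $\tau_n\equiv\tau$ has unique iterates, and $x_n=a_{n\bmod N}$ for $n\ge1$.
\item The point $a_n$ is not stationary whenever $y_{n+1}=y_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Indices are taken modulo $N$. Let $b_0,\dots,b_{N-1}$ be the consecutive vertices of a regular polygon in $\R^2$. For $\varepsilon>0$, put $a_n=(y_n,\varepsilon b_n)$, $e_n=a_{n+1}-a_n$, and $C=\conv\{a_n\}$. Each $a_n$ is a vertex of $C$. Extend $k$ independently of the last two coordinates, and define $H$ by (A2). Set
\[
G_n:=\Gamma_{\lambda_n,\nu_n}(a_n,e_{n-1},e_n)-K(\tau)\|e_n\|^2,
\]
except that $G_0$ is the smaller of this value and the value with $e_{-1}$ replaced by $0$. As $\varepsilon\to0$, each $G_n$ tends to $\Gamma_n-K(\tau)\|d_{n+1}\|^2$. Hence $\alpha:=\frac1{4N}\sum_{n=0}^{N-1}G_n$ tends to some $\alpha_0>0$. Take $\varepsilon$ small enough that $\alpha>0$. By the choice of $\alpha$, there is an $N$-periodic sequence $(V_n)$ with
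\[
V_{n+1}-V_n=\tfrac12G_n-2\alpha .
\]

We first construct $g$. For each $n$, some affine function vanishes at $a_n$ and $a_{n+1}$ and is positive at all other vertices, because this is true for the polygon. Given $R>0$, we can therefore find affine functions $\psi_n$ with
\[
\psi_n(a_n)=0,\qquad\psi_n(a_{n+1})=-\alpha,\qquad\psi_n(a_i)\le-R\quad(i\ne n,n+1).
\]
Near $a_n$, the function $\max_i\psi_i$ equals $\psi_n$. Let $\widehat g$ be its Moreau envelope, with a parameter small enough that $\nabla\widehat g=\nabla\psi_n$ near each $a_n$. This envelope is convex and semi-algebraic, and its gradient is Lipschitz. Put $g=\widehat g-\frac\beta2\|\cdot\|^2$.

Next we construct $f$. Let $\rho'=\min\{\rho,1/\tau\}$, $\sigma=1/\tau-\rho'$, and $\phi_n=V_n-H(a_n)+\frac{\rho'-\beta}2\|a_n\|^2$. Define
\[
\widehat f(x):=\min\Big\{\sum_i\theta_i\phi_i:\ \theta_i\ge0,\ \sum_i\theta_i=1,\ \sum_i\theta_ia_i=x\Big\},\qquad
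f:=\widehat f-\tfrac{\rho'}2\|\cdot\|^2.
\]
The function $\widehat f$ is polyhedral with domain $C$, satisfies $\widehat f(a_n)=\phi_n$, and does not depend on $R$. The resulting problem is admissible and semi-algebraic. Since $\ip{\nabla g(a_n)}{e_n}=-\alpha-\beta\ip{a_n}{e_n}$, we have
\begin{equation}\label{key}
f(a_{n+1})-f(a_n)-\ip{\nabla g(a_n)}{e_n}
=\tfrac12G_n-\alpha-H(a_{n+1})+H(a_n)-\tfrac\beta2\|e_n\|^2.
\end{equation}

(i): Suppose that $x_n=a_n$ and that the incoming step is $d=e_{n-1}$, or $d=0$ at the initial iteration. The function $\Psi_n:=\Phi_n-\frac\sigma2\|\cdot-a_{n+1}\|^2$ is the sum of $\widehat f$ and an affine function. By \eqref{Phi} and \eqref{key},
\[
\Psi_n(a_n)-\Psi_n(a_{n+1})
=\alpha+\tfrac12\big(\Gamma_{\lambda_n,\nu_n}(a_n,d,e_n)-K(\tau)\|e_n\|^2-G_n\big)\ge\alpha.
\]
For $i\ne n,n+1$, the difference $\Psi_n(a_i)-\Psi_n(a_{n+1})$ is the sum of $-\psi_n(a_i)\ge R$ and a term independent of $R$. There are finitely many such differences, so a large $R$ makes them all positive. By the definition of $\widehat f$, the point $a_{n+1}$ is then the unique minimizer of $\Psi_n$, and hence of $\Phi_n$.

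This proves (i) for $x_0=a_0$. The strict inequalities between vertex values persist under small changes of $(x_{n-1},x_n)$. Thus $x_1=a_1$ and $x_2=a_2$ for all $x_0\in C$ near $a_0$, and the later iterations are unchanged.

(ii): If $a_n$ is stationary, then weak convexity of $f$ gives
\[
f(a_{n+1})-f(a_n)-\ip{\nabla g(a_n)-\nabla H(a_n)}{e_n}+\tfrac{\rho'}2\|e_n\|^2\ge0.
\]
By \eqref{key}, the left side does not depend on $R$. If $y_{n+1}=y_n$, it tends to $-\alpha_0$ as $\varepsilon\to0$. It suffices to fix a small $\varepsilon$ before choosing $R$.
\end{proof}

\begin{theorem}[Attracting cycles above the threshold]\label{t:cycle}
Suppose that $K(\tau)<T(\mathcal P)$. Then there exist a periodic selection $(\lambda_n,\nu_n)\in\mathcal P_n$ and an admissible semi-algebraic problem, with $C$ a polytope and $\nabla g$ Lipschitz continuous, that have the following property. For every $x_0$ in a nonempty relatively open subset of $C$, the sequence $(x_n)_{n\ge1}$ generated with $\tau_n\equiv\tau$ is unique, is periodic, and contains no stationary point.

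If some path on $\R^q$ has ratio greater than $K(\tau)$ in \eqref{T}, then the problem can be taken on $\R^{2q+4}$.
\end{theorem}
\begin{proof}
Take a path on $\R^q$ with $\sum_n(\Gamma_n-K(\tau)\|d_{n+1}\|^2)>0$. We may assume that $k$ is semi-algebraic. Indeed, the sum involves $k$ and $\nabla k$ only at finitely many points $w_i$. Put $p_i=\nabla k(w_i)$. By \eqref{coco}, the maximum
\[
\max_i\big(k(w_i)+\ip{p_i}{\cdot-w_i}+\tfrac12\|p_i\|^2\big)
\]
is attained by its $i$th term at $w_i-p_i$. Its Moreau envelope with parameter $1$ is therefore a semi-algebraic member of $\mathcal F_1$ with the same values and gradients as $k$ at the points $w_i$.

Extend the path by $y_{M+1}=y_M$, then by $J$ equal steps back to $y_0$, and then by zero steps. Zero steps contribute nothing to the sum. By \eqref{crude}, the return changes the sum by at most
\[
(L+2\Lambda+|K(\tau)|)\,\|y_M-y_0\|^2/J,
\]
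whichever parameters are selected. Fix $J$ so that the sum stays positive.

Let $N'\ge M+J+2$ be a multiple of the period of $\mathcal P$. Select the remaining parameters for $n<N'$ from the rule and extend them $N'$-periodically. Keep $y_n=y_0$ until time $N=2N'$ and extend the points $N$-periodically. Lemma~\ref{l:real} applies to both $(y_n)$ and $(y_{n+N'})$, with the same parameters. At every time, at least one of these two loops makes a zero step. On the product of the two resulting problems, the algorithm acts componentwise, so each iterate has a nonstationary component.
\end{proof}

If $\rho=\beta=0$ and $D\le L$, the functions $f$, $h$, and $g$ in these examples are all convex. We now compute $T(\mathcal P)$, starting with the rule of \cite{Pham}.

\begin{theorem}[Independent extrapolation parameters]\label{t:box}
Let $\mathcal B=[0,\bl]\times[0,\bmu]$. Then
\[
T(\mathcal B)\ge L+2\max\{L\bl,\bmu\}.
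\]
For fixed $\bl$, equality holds for all $\bmu\ge0$ if and only if
\begin{equation}\label{cond}
\bl\,(D^2-L^2)\le LD.
\end{equation}
This condition always holds when $D\le L$, and it reads $\bl\le2/3$ when $D=2L$.
\end{theorem}
\begin{proof}
Take $k=0$ on $\R$. The points $y_n=n$ with parameters $(0,\bmu)$ give ratios tending to $L+2\bmu$. The points $y_n=(-1)^n$ with parameters $(\bl,0)$ give ratios tending to $L+2L\bl$. This proves the lower bound.

Assume \eqref{cond}. We claim that, for $\lambda\in[0,\bl]$ and $\nu\ge0$,
\begin{equation}\label{boxineq}
\Gamma_{\lambda,\nu}(x,d,e)\le L\|e\|^2+\max\{L\lambda,\nu\}\big(\|d\|^2+\|e\|^2\big).
\end{equation}
For $\nu=0$, this follows from \eqref{crude}. For $\nu=L\lambda$, apply Lemma~\ref{l:three} with $\eta=L\lambda/D$. Condition \eqref{cond} gives $\lambda^2\le\eta(1+\eta)$, and so
\[
\frac D{1+2\eta}\|\lambda d+\eta e\|^2
\le\frac{D(\lambda^2+\eta^2)}{1+2\eta}\big(\|d\|^2+\|e\|^2\big)
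\le L\lambda\big(\|d\|^2+\|e\|^2\big).
\]
The gain is affine in $\nu$, so \eqref{boxineq} holds for all $\nu\in[0,L\lambda]$. Its slope is $2\ip de\le\|d\|^2+\|e\|^2$, which extends \eqref{boxineq} to $\nu>L\lambda$. Summing along a path and using $d_0=0$ proves equality.

Now suppose that \eqref{cond} fails. Then $r:=L/D<1$. Take $\bmu=L\bl$ and consider the real steps $d_n=n/J$ for $0\le n\le J$ and $d_{J+j}=r^j$ for $j\ge0$. Use $k(x)=\frac12(x-y_J)_+^2$, the parameters $(0,\bmu)$ for $n<J$, and the parameters $(\bl,\bmu)$ for $n\ge J$. By \eqref{gain},
\begin{align*}
\sum_{n\ge0}\big(\Gamma_n-(L+2\bmu)d_{n+1}^2\big)
&=-\bmu\Big(1+\frac1J\Big)+\frac{2D\bl r-(D+2\bmu)r^2}{1-r^2}\\
&=L\bl\Big(1-\frac1J\Big)-\frac{DL^2}{D^2-L^2}.
\end{align*}
This is positive for large $J$. Truncating the series gives $T(\mathcal B)>L+2\bmu$.
\end{proof}

When the parameters move together, they can offset each other. In two of the three regimes below, the extremal paths are a uniform motion and an oscillation on the line. In the remaining regime, we construct paths whose dimension grows with their length. As in \cite{GTD}, the function $k$ for these paths is half the squared distance to a polytope.

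\begin{theorem}[Proportional extrapolation parameters]\label{t:seg}
Let $\lambda,\nu\ge0$ and $\mathcal S=\{\theta(\lambda,\nu):\theta\in[0,1]\}$. Put
\[
w=L\lambda-\nu,\qquad\eta_0=(\lambda-1)_+,\qquad
w_0=\frac{D\lambda\eta_0}{1+2\eta_0},\qquad w_1=\frac{D\lambda^2}{1+2\lambda}.
\]
Then $T(\mathcal S)=T(\{(\lambda,\nu)\})=L+\Delta$, where
\[
\Delta=\begin{cases}
D(\lambda^2-\eta_0^2)-2w&\text{if }w\le w_0,\\[4pt]
\lambda(D\lambda-2w)+\dfrac{w^2}{\lambda(D\lambda-2w)}&\text{if }w_0<w<w_1,\\[8pt]
2w&\text{if }w\ge w_1.
\end{cases}
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\eta\ge0$ and $b=D\lambda\eta/(1+2\eta)-w$. Since $\Gamma_{\theta\lambda,\theta\nu}(x,d,e)=\Gamma_{\lambda,\nu}(x,\theta d,e)$, Lemma~\ref{l:three} gives, for $\theta\in[0,1]$,
\[
\Gamma_{\theta\lambda,\theta\nu}(x,d,e)\le
\Big(L+\frac{D\eta^2}{1+2\eta}+|b|\Big)\|e\|^2+\Big(\frac{D\lambda^2}{1+2\eta}+|b|\Big)\|d\|^2 .
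\]
Therefore
\[
T(\mathcal S)\le L+\frac{D(\lambda^2+\eta^2)}{1+2\eta}+2|b|.
\]
Choose $\eta=\eta_0$ in the first case and $\eta=\lambda$ in the third. In the second case, choose $\eta=w/(D\lambda-2w)$, which lies in $(\eta_0,\lambda)$ and makes $b=0$. In each case the bound equals $L+\Delta$.

For the lower bound, we use the constant parameters $(\lambda,\nu)$. It suffices to find, for every $M$, a function $k$ and steps $d_0,\dots,d_M$ of a common positive length, independent of $M$, such that
\begin{equation}\label{goal}
\sum_{n=0}^{M-1}\Gamma_n\ge M(L+\Delta)\|d_0\|^2-O(1).
\end{equation}
Indeed, replacing the incoming step $d_0$ by $0$ changes the sum by $O(1)$, by \eqref{crude}.

\emph{The case $w\ge w_1$.} Take $k=0$ and $d_n=(-1)^n$. Then $\Gamma_n=L+2w$.

\emph{The case $w\le w_0$.} Take $y_n=n$. Let $k'$ be continuous, with slope $1$ on $\bigcup_{n=0}^{M-1}[n,n+\lambda]$ and slope $0$ elsewhere. For $0\le n<M$,
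\[
2\big[k(n)-k(n+1)+k'(n+\lambda)\big]=2\int_0^1\big(\lambda-\min\{t,\lambda\}\big)\,dt=\lambda^2-\eta_0^2 ,
\]
so $\Gamma_n=L+\Delta$.

\emph{The case $w_0<w<w_1$.} Keep the value of $\eta$ chosen above and put $s=1+2\eta$. Then $0<\eta<\lambda<1+\eta$. We work in the real Hilbert space of Laurent series on $|z|=1$ with real square-summable coefficients, in which the powers of $z$ are orthonormal. Only finitely many vectors are used for each $M$, so we may afterwards restrict to their span. Define
\[
\pi_n=\frac{z^n}{(1+\eta)z-\lambda},\qquad
\zeta_n=\frac{z^n}{\lambda+\eta z},\qquad
d_n=\frac{s\,z^n}{((1+\eta)z-\lambda)(\lambda+\eta z)}.
\]
Their norms do not depend on $n$, and
\begin{equation}\label{ids}
d_{n+1}=\pi_n+\zeta_n,\qquad
\lambda d_n=(1+\eta)\pi_n-\eta\zeta_n,\qquad
\lambda d_n+\eta d_{n+1}=s\pi_n .
\end{equation}
Since $\lambda<1+\eta$, the series $\pi_i$ contains only exponents at most $i-1$. Since $\eta<\lambda$, the series $\zeta_j$ contains only exponents at least $j$. Thus
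\begin{equation}\label{orth}
\ip{\pi_i}{\zeta_j}=0\qquad\text{for }i\le j.
\end{equation}
Put $P_n=\sum_{i=0}^{n-1}\pi_i$, $Q_n=\sum_{i=0}^{n-1}\zeta_i$, and
\[
y_n=P_n+Q_n,\qquad p_n=P_n+(1+\eta)\pi_n,\qquad q_n=Q_n-\eta\zeta_n .
\]
By \eqref{ids}, we have $y_{n+1}-y_n=d_{n+1}$ and $y_n+\lambda d_n=p_n+q_n$. Let $Z=\conv\{q_0,\dots,q_M\}$ and $k=\frac12\dist(\cdot,Z)^2\in\mathcal F_1$.

We claim that $\nabla k(p_n+q_n)=p_n$ for $0\le n\le M$. This amounts to $\ip{p_n}{q_j-q_n}\le0$ for $0\le j\le M$. For $j\ge n$, the inner product is zero by \eqref{orth}. For $j<n$, it equals $-\ip{p_n-p_j}{q_n-q_j}$, since $\ip{p_j}{q_n-q_j}=0$. To determine the sign, note that
\[
p_{i+1}-p_i=((1+\eta)z-\eta)\pi_i,\qquad q_{l+1}-q_l=(1+\eta-\eta z)\zeta_l .
\]
The inner product of two series $a$ and $b$ is the constant term of $a(1/z)b(z)$. Hence $\ip{p_{i+1}-p_i}{q_{l+1}-q_l}$ is the coefficient $W_{i-l}$ of $z^{i-l}$ in the power series
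\[
W(z)=\frac{(1+\eta-\eta z)^2}{(1+\eta-\lambda z)(\lambda+\eta z)} .
\]
With $m=n-j$, it follows that $\ip{p_n-p_j}{q_n-q_j}=\sum_{i=0}^{m-1}(m-i)W_i$. This is the coefficient of $z^{m-1}$ in
\[
\frac{W(z)}{(1-z)^2}
=\Big(1+\frac{(\lambda-\eta)z}{1+\eta-\lambda z}\Big)\Big(\eta+\frac1{1-z}\Big)
\sum_{i\ge0}\frac{1-(-\eta/\lambda)^{i+1}}{\lambda+\eta}\,z^i .
\]
All three factors have nonnegative coefficients, which proves the claim.

By \eqref{ids} and \eqref{orth},
\[
2\ip{p_n}{d_{n+1}}=2\ip{p_n}{\pi_n}=\|P_{n+1}\|^2-\|P_n\|^2+s\|\pi_n\|^2.
\]
Moreover, $k(y_0)\ge0$ and $2k(y_M)\le\|y_M-q_M\|^2=\|P_M\|^2+\eta^2\|\zeta_0\|^2$. Summing \eqref{gain} therefore gives
\[
\sum_{n=0}^{M-1}\Gamma_n\ge\sum_{n=0}^{M-1}\Big(L\|d_{n+1}\|^2-2w\ip{d_n}{d_{n+1}}+\frac Ds\|\lambda d_n+\eta d_{n+1}\|^2\Big)-D\eta^2\|\zeta_0\|^2 .
\]
The cross terms cancel because $w=D\lambda\eta/s$. Each summand on the right thus equals $(L+\Delta)\|d_0\|^2$, and \eqref{goal} follows.
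\end{proof}

\begin{remark}[Comparison with earlier bounds]\leavevmode
\begin{enumerate}
\item For $\lambda>0$ and small $\nu$, Theorem~\ref{t:seg} gives $T(\mathcal S)=L+2L\lambda-2\nu$. The momentum enters with the opposite sign to that in \eqref{old} and in \cite{PS,Laszlo}. Adding a little momentum therefore enlarges the range of step sizes.
\item Let $\rho=\beta=0$, $\tau=1/L$, $\lambda\le1$, and $\nu=L\lambda$. Then $K(\tau)>T(\mathcal S)$ reads $\lambda<\sqrt{L/D}$, which is the sufficient condition of \cite{WCP17}. By Theorem~\ref{t:cycle}, it cannot be relaxed once a convex function $g$ may be subtracted.
\end{enumerate}
\end{remark}

\section{Case studies}\label{sec:cases}

We now apply the thresholds to pDCAe and to the compressed sensing models of \cite{Pham}.

\subsection{The proximal difference-of-convex algorithm with extrapolation}

Let $f+\iota_C$, $H$, and $g$ be convex, so that $\rho=\beta=0$, $D=L$, and $K(\tau)=2/\tau$. Then pDCAe with step size $\tau$ is Algorithm~\ref{alg} with $\nu_n=\lambda_n/\tau$. Its FISTA schedule with restart period $n_0$ is
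\[
\lambda_n=\frac{\kappa_{n-1}-1}{\kappa_n}\quad(0\le n<n_0),\qquad
\kappa_{-1}=\kappa_0=1,\qquad\kappa_{n+1}=\frac{1+\sqrt{1+4\kappa_n^2}}2,
\]
extended periodically.

\begin{theorem}[Exact step sizes for pDCAe]\label{t:pdca}\leavevmode
\begin{enumerate}
\item Let $\bl\in(0,1)$ and let $t^*$ be given by \eqref{tstar}. If $\tau L<t^*(\bl)$, then the step size condition of Theorem~\ref{t:conv} holds for arbitrary momenta $\lambda_n\in[0,\bl]$. If $\tau L>t^*(\bl)$, then pDCAe with $\lambda_n\equiv\bl$ has a cycle as in Theorem~\ref{t:cycle}.
\item Use the restarted FISTA schedule, fix $c>0$, and let $n_0$ be sufficiently large. If $c<\sqrt6$, then the step size condition of Theorem~\ref{t:conv} holds whenever $\tau L\le1+c/\sqrt{n_0}$. If $c>\sqrt6$, then $\tau L=1+c/\sqrt{n_0}$ admits a cycle as in Theorem~\ref{t:cycle} on $\R^6$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Write $\lambda=\bl$, $t=\tau L$, and $t_1=(1+2\lambda)/(1+\lambda)$. Apply Theorem~\ref{t:seg} with $\nu=\lambda/\tau$. Since $\tau w=\lambda(t-1)$,
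\[
\tau\big(K(\tau)-T(\mathcal S)\big)=
\begin{cases}
2(1-\lambda)-t(1-\lambda)^2&\text{if }t\le1,\\[3pt]
(2-t)(1-\lambda^2)-\dfrac{(t-1)^2}{2-t}&\text{if }1<t<t_1,\\[7pt]
2(1+\lambda)-t(1+2\lambda)&\text{if }t\ge t_1.
\end{cases}
\]
This function of $t$ is continuous and strictly decreasing. It is positive at $1$ and equals $(1-2\lambda^2)/(1+\lambda)$ at $t_1$. Its zero thus lies in the third range if $\lambda\le1/\sqrt2$ and in the second otherwise. Solving for the zero gives \eqref{tstar}.

(ii): Before a restart, $\kappa_n-\kappa_{n-1}\to\frac12$, so $1-\lambda_n\sim3/n$. Consequently $\bl:=\max_{n<n_0}\lambda_n$ satisfies $1-\bl\sim3/n_0$, and $t^*(\bl)-1\sim\sqrt{6/n_0}$. The first assertion follows from (i).

For the second, put $\varepsilon=c/\sqrt{n_0}$, $r=1-\varepsilon$, $J=\lfloor n_0^{3/4}\rfloor$, and $m=n_0-J$. Consider the real path with $d_n=0$ for $n<m$, $d_{m+j}=r^j$ for $0\le j\le J$, and $k(x)=\frac12(x-y_m)_+^2$. By \eqref{gain}, we have $\tau\Gamma_{m-1}=1+\varepsilon$, and $\tau\Gamma_n=2\lambda_nd_nd_{n+1}$ for $m\le n<n_0$. The number $\underline\lambda:=\min_{m\le n<n_0}\lambda_n$ satisfies $1-\underline\lambda=(3/c^2+o(1))\varepsilon^2$. Also $r^{2J}=o(\varepsilon)$. Hence
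\begin{align*}
\tau\sum_{n=0}^{n_0-1}\big(\Gamma_n-K(\tau)d_{n+1}^2\big)
&\ge\varepsilon-1+\frac{2r}{1+r}\Big(1-\frac{1-\underline\lambda}{\varepsilon}\Big)(1-r^{2J})\\
&=\Big(\frac12-\frac3{c^2}\Big)\varepsilon+o(\varepsilon).
\end{align*}
For $c>\sqrt6$ and large $n_0$, this is positive, so Theorem~\ref{t:cycle} applies with $q=1$.
\end{proof}

Thus the customary step size $1/L$ can be increased for every fixed restart period, but no larger constant works for all periods. For example, if $n_0=50$, then $\kappa_{49}<27$ gives $\lambda_n\le17/18$, and part (i) allows $\tau=1.24/L$.

\subsection{Compressed sensing with least squares and Lorentzian losses}

Consider the minimization of $h(Ax)+\gamma(\|x\|_1-\|x\|)$ with $\gamma>0$, and assume that the initial sublevel set is bounded. With $f=\gamma\|\cdot\|_1$ and $g=\gamma\|\cdot\|$, we have $\rho=\beta=0$. Under \eqref{cond}, Theorems~\ref{t:conv} and~\ref{t:box} allow every constant step size
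\begin{equation}\label{cs}
\tau<\frac{2}{L+2\max\{L\bl,\bmu\}}.
\end{equation}
The numerator $2$ is the familiar benefit of a convex $f$. The improvement lies in the denominator.

For the least squares loss, $L=D=\|A\|^2$. Hence \eqref{cs} is valid for all $\bl$ and $\bmu$, and the whole sequence converges. For the Lorentzian loss $h(z)=\sum_i\log(1+(z_i-b_i)^2)$, the second derivative of each summand lies in $[-\frac14,2]$. We may take $L=2\|A\|^2$ and $D=\frac94\|A\|^2$, so \eqref{cs} guarantees subsequential convergence for all $\bl\le72/17$.

In both models, $\bmu$ can be raised to $L\bl$ without reducing the step size. These bounds are exact for the admissible class, although a particular model may tolerate longer steps.

\section{Conclusion}\label{sec:end}

The proximal subgradient algorithm with extrapolation is governed by the comparison of $K(\tau)$ with $T(\mathcal P)$. We computed $T(\mathcal P)$ for all proportional rules, and for independent parameters under \eqref{cond}, which covers every convex smooth term. In the latter case, only the larger of the two extrapolation penalties has to be paid. The same analysis gives the exact step size bound of pDCAe and its asymptotics under restarts.

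Two questions remain open here. One is the behavior when $K(\tau)=T(\mathcal P)$. The other is a closed form for $T(\mathcal B)$ when \eqref{cond} fails, where we have only the variational description \eqref{T}.

\end{document}
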